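# The Antithetic-Pair Bound for Kernel SHAP: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main approximation theorem of Alissaei's BHDR paper (Theorem 6 there). It concerns Kernel SHAP with $d$ features and $K/2$ i.i.d. antithetic pairs, for a model of range $R$ whose residual contrast is at most $2R$. Write $h=\sum_{k<d}1/k$ and $L=\log(4d/\delta)$. The theorem asserts that, once $K\gtrsim dhL$, every coordinate has error $O(R\sqrt{hL/K})$ with probability $1-\delta$.

**That statement is false, so it has no proof at full strength.** We give a logistic-regression model that meets its hypotheses and has error of order $dh/K$ whenever $d\to\infty$ and $dh\ll K\ll d^2h$.

Under the same hypotheses we prove the bound $O\big(R\sqrt{hL/K}+R\,dh/K\big)$. The added term cannot be reduced in order. The asserted rate follows when also $K\gtrsim d^2h/L$. The proof uses one integral identity, the scalar Bernstein inequality and a net. We also obtain the asserted rate over the whole asserted range of $K$ for a different estimator, unbiased Kernel SHAP.

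**Keywords:** Kernel SHAP, antithetic sampling, least-squares bias, Bernstein inequality, feature attribution.

## 1 Introduction

Kernel SHAP [2] estimates Shapley values by a regression on sampled coalitions. Attributions are read one feature at a time, so the useful guarantee bounds the largest coordinate error. Alissaei [1, Theorem 6] states such a guarantee for i.i.d. antithetic pairs, as the analytical baseline for an encrypted implementation. The argument given there combines an eigenvalue computation, a matrix second-moment lemma, matrix Bernstein and vector Bernstein. The last step is invalid, and the theorem omits a bias term.

**Our contribution.** The results below concern i.i.d. antithetic pairs from the Shapley kernel law.

1. *A short proof of the corrected bound* (Theorem 3). It keeps the residual hypothesis of [1] and has a weaker sample-size condition. It uses no lemma of [1] and no matrix or vector concentration inequality.
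2. *A counterexample* (Theorem 4). The bound of [1] fails for every choice of its absolute constants, and the term we add is attained by a logistic regression.
3. *The original rate for the unbiased estimator* (Proposition 5). This is essentially known, and here it follows directly from our scalar lemma.

**Scope.** Theorem 6 is the only result of [1] with a long proof, and it is the only one we treat. Our counterexample is asymptotic and our constants are not optimised. We draw no conclusion about the deterministic sampler deployed in [1] at $d=50$, $K=390$, or about its cryptographic construction.

## 2 Background

### 2.1 Kernel SHAP with Antithetic Pairs

Let $d\ge2$. For a set function $F$ on $[d]=\{1,\dots,d\}$, the Shapley vector $\boldsymbol\phi(F)$ has coordinates
$$\phi_i(F)=\sum_{T\subseteq[d]\setminus\{i\}}\frac{|T|!\,(d-|T|-1)!}{d!}\big[F(T\cup\{i\})-F(T)\big].$$
They sum to $F([d])-F(\emptyset)$. Given a model $f$, let $v(S)=f(\mathbf x_S)$ be its output when the features outside $S$ take baseline values. Put $\boldsymbol\phi^*=\boldsymbol\phi(v)$ and $R=\max v-\min v$.

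For $K=2P$ coalitions and $\delta\in(0,1)$, write
$$h=\sum_{k=1}^{d-1}\frac1k,\qquad \lambda=\frac1{2h},\qquad m=\lambda P=\frac K{4h},\qquad L=\log\frac{4d}\delta .$$
Logarithms are natural. The *kernel law* chooses a size $s\in\{1,\dots,d-1\}$ with probability $\lambda d/(s(d-s))$, and then a uniform set $S$ of that size. It is invariant under $S\mapsto\bar S=[d]\setminus S$.

Let $\mathbf z=\mathbf z(S)$ be the indicator vector of $S$. Let $P_0$ be the orthogonal projection onto $U=\{\mathbf a:\mathbf 1^\top\mathbf a=0\}$, and put $\mathbf u=P_0\mathbf z$. Then
$$\mathbf u(\bar S)=-\mathbf u(S),\qquad \|\mathbf u\|_2^2=s(d-s)/d .$$

Draw $S_1,\dots,S_P$ independently from the kernel law. A sample subscript, as in $\mathbf u_j$, means evaluation at $S_j$. The estimate $\hat{\boldsymbol\phi}$ is any minimiser of
$$\sum_{j=1}^P\ \sum_{T\in\{S_j,\bar S_j\}}\big(v(T)-v(\emptyset)-\boldsymbol\psi^\top\mathbf z(T)\big)^2
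\quad\text{subject to}\quad \mathbf 1^\top\boldsymbol\psi=v([d])-v(\emptyset).\tag{1}$$
Define the residual and its half-contrast by
$$\varepsilon(S)=v(S)-v(\emptyset)-\mathbf z^\top\boldsymbol\phi^*,\qquad r(S)=\tfrac12\big(\varepsilon(S)-\varepsilon(\bar S)\big).$$

### 2.2 The Asserted Bound

Theorem 6 of [1] asserts that there are absolute constants $C_1,C>0$ with the following property. If $|r|\le R$ and $K\ge C_1dhL$, then with probability at least $1-\delta$,
$$\|\hat{\boldsymbol\phi}-\boldsymbol\phi^*\|_\infty\le C\,R\sqrt{hL/K}.\tag{$\star$}$$

**Remark 1 (The estimator).** Section 5 and Appendix E of [1] fix the estimator through unweighted pair sums on $U$. In our notation, the error analysed there is $\big(\sum_j\mathbf u_j\mathbf u_j^\top\big)^{-1}\sum_jr_j\mathbf u_j$. By (4) below, this is exactly the error of (1).

The unconstrained formula in [1, Eq. (3)] would not satisfy $(\star)$ either, because it never reads $v([d])$. If $v$ equals $1$ at $[d]$ and $0$ elsewhere, that formula returns $\mathbf 0$ however large $K$ is, while $\phi_i^*=1/d$.

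### 2.3 Two Standard Tools

**Bernstein's inequality** [3, Theorem 2.10, applied to $\pm Y$]. Let $Y_1,\dots,Y_P$ be independent copies of a real variable $Y$ with $\mathbb E|Y|^k\le\frac{k!}2\nu c^{k-2}$ for all integers $k\ge2$. Then for $t>0$,
$$\Pr\Big(\Big|\sum_j(Y_j-\mathbb EY)\Big|>\sqrt{2P\nu t}+ct\Big)\le2e^{-t}.$$

**Nets** [4, Lemmas 5.2–5.4]. The unit sphere of $U$ has a $\frac14$-net $\mathcal N$ with at most $9^{d-1}$ points. Every $\mathbf g\in U$ and every symmetric operator $B$ on $U$ satisfy
$$\|\mathbf g\|_2\le2\max_{\mathbf a\in\mathcal N}|\mathbf a^\top\mathbf g|,\qquad \|B\|\le2\max_{\mathbf a\in\mathcal N}|\mathbf a^\top B\mathbf a|.$$

## 3 Approximation Guarantees

We first express the kernel law through independent coin flips. This yields one scalar tail bound, which controls both the information matrix and the score.

### 3.1 Moments of the kernel law

**Proposition 1 (Kernel moments).** *Let $S$ follow the kernel law, let $\mathbf a\in U$ have $\|\mathbf a\|_2\le1$, and put $X=\mathbf a^\top\mathbf u$. Then*

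- *(a) $\mathbb E[F(S)X]=\lambda\,\mathbf a^\top\boldsymbol\phi(F)$ for every set function $F$;*
- *(b) $\mathbb EX^{2k}\le\lambda\,2^kk!$ for every integer $k\ge1$.*

*Proof.* A set of size $s\in\{1,\dots,d-1\}$ has probability
$$\lambda\,\frac{(s-1)!\,(d-s-1)!}{(d-1)!}=\lambda\int_0^1p^s(1-p)^{d-s}\,\frac{dp}{p(1-p)}.$$
Let $\mathbb E_p$ denote expectation when the $z_i$ are independent Bernoulli$(p)$ variables. Every set function $G$ vanishing at $\emptyset$ and $[d]$ therefore satisfies
$$\mathbb EG=\lambda\int_0^1\frac{\mathbb E_pG}{p(1-p)}\,dp.\tag{2}$$
Since $\sum_ia_i=0$, the variable $X$ vanishes at $\emptyset$ and $[d]$, and $X=\sum_ia_i(z_i-p)$ for every $p$.

(a) Conditioning on all coordinates but the $i$th gives
$$\mathbb E_p[F(S)(z_i-p)]=p(1-p)\,\mathbb E_p\big[F(S\cup\{i\})-F(S\setminus\{i\})\big].$$
The expectation on the right integrates to $\phi_i(F)$, because $\int_0^1p^{|T|}(1-p)^{d-1-|T|}dp$ is the Shapley weight of $T$. Now apply (2).

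(b) Let $\xi_i=z_i-z_i'$, where $\mathbf z'$ is an independent copy of $\mathbf z$ under $\mathbb E_p$. Jensen's inequality gives $\mathbb E_pX^{2k}\le\mathbb E_p(\sum_ia_i\xi_i)^{2k}$. On expanding the power, only monomials with all exponents even survive, and their coefficients are nonnegative. Each has expectation at most $\Pr(\xi_1\ne0)=2p(1-p)$. The same monomial in independent standard Gaussians $N_i$ has expectation at least $1$. Hence
$$\mathbb E_pX^{2k}\le2p(1-p)\,\mathbb E\Big(\sum_ia_iN_i\Big)^{2k}\le2p(1-p)\,(2k-1)!!\le p(1-p)\,2^kk!.$$
Apply (2) again. □

Part (a) says that $\mathbb E[F\mathbf u]=\lambda P_0\boldsymbol\phi(F)$. An affine function $c+\mathbf w^\top\mathbf z$ has Shapley vector $\mathbf w$, so $\boldsymbol\phi(\varepsilon)=\mathbf 0$. Taking first $F=\mathbf w^\top\mathbf u$ and then $F=\varepsilon$, and using complement symmetry, we get
$$\mathbb E[\mathbf u\mathbf u^\top]=\lambda P_0,\qquad \mathbb E[r\mathbf u]=\mathbb E[\varepsilon\mathbf u]=\mathbf 0.\tag{3}$$

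**Lemma 2 (Scalar tail bound).** *With $X$ as in Proposition 1, let $Y=X^2$, or let $Y=\rho(S)X$ with $|\rho|\le1$. For $0<t\le m$,*
$$\Pr\Big(\frac1m\Big|\sum_{j=1}^P(Y_j-\mathbb EY)\Big|>6\sqrt{t/m}\Big)\le2e^{-t}.$$

*Proof.* Proposition 1(b) gives $\mathbb E|Y|^k\le\lambda2^kk!$ for $k\ge2$. In the second case this uses $|X|^k\le\frac12(X^2+X^{2k-2})$. Bernstein's inequality thus applies with $\nu=8\lambda$ and $c=2$. Its threshold is $4\sqrt{mt}+2t\le6\sqrt{mt}$. □

### 3.2 The corrected bound

**Theorem 3 (Corrected antithetic-pair bound).** *In the setting of Section 2.1, suppose that $|r|\le R$ and*
$$K\ge2304\,h\,\big(3d+\log(1/\delta)\big).$$
*With probability at least $1-\delta$, the minimiser of (1) is unique and*
$$\|\hat{\boldsymbol\phi}-\boldsymbol\phi^*\|_\infty\le36\,R\sqrt{\frac{hL}K}+3456\,R\,\frac{dh}K.$$
*If also $K\ge d^2h/L$, this gives $(\star)$ with $C=3492$.*

Since $3d+\log(1/\delta)\le2dL$, the condition $K\ge C_1dhL$ of [1] implies the sample-size hypothesis when $C_1=4608$.

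*Proof.* **Step 1: Normal equations.** Let $\boldsymbol\theta=\hat{\boldsymbol\phi}-\boldsymbol\phi^*\in U$. Pair $j$ contributes
$$\big(\varepsilon(S_j)-\boldsymbol\theta^\top\mathbf u_j\big)^2+\big(\varepsilon(\bar S_j)+\boldsymbol\theta^\top\mathbf u_j\big)^2=2\big(r_j-\boldsymbol\theta^\top\mathbf u_j\big)^2+\text{const}$$
to (1). The normal equations can therefore be written as
$$\boldsymbol\theta=\mathbf g+B\boldsymbol\theta,\qquad \mathbf g=\frac1m\sum_jr_j\mathbf u_j,\qquad B=P_0-\frac1m\sum_j\mathbf u_j\mathbf u_j^\top.\tag{4}$$

**Step 2: One union bound.** Write $r=R\rho$ with $|\rho|\le1$. By (3), $\mathbf a^\top\mathbf g$ and $\mathbf a^\top B\mathbf a$ are the normalised centred sums of Lemma 2, multiplied by $R$ and $-1$ respectively.

Put $t=3d+\log(1/\delta)$, so that $L\le t\le m/576$. Apply the lemma at level $t$ to both sums, for each $\mathbf a\in\mathcal N$. Apply it at level $L$ to $\mathbf a^\top\mathbf g$, for $\mathbf a=P_0\mathbf e_1,\dots,P_0\mathbf e_d$. The total failure probability is at most
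$$4\cdot9^{d-1}e^{-t}+2de^{-L}\le\tfrac49\delta+\tfrac12\delta<\delta.$$
Outside the failure event,
$$\|B\|\le12\sqrt{t/m}\le\tfrac12,\qquad\|\mathbf g\|_2\le12R\sqrt{t/m},\qquad\|\mathbf g\|_\infty\le6R\sqrt{L/m}.\tag{5}$$

**Step 3: Coordinates.** Because $\|B\|\le\frac12$, equation (4) has a unique solution, and $\|\boldsymbol\theta\|_2\le2\|\mathbf g\|_2$. Hence
$$\|\boldsymbol\theta\|_\infty\le\|\mathbf g\|_\infty+2\|B\|\,\|\mathbf g\|_2\le6R\sqrt{\frac Lm}+288R\,\frac tm\le18R\sqrt{\frac Lm}+864R\,\frac dm.$$
The last inequality uses $t\le3d+L$ and $\sqrt{L/m}\le1/24$. Substituting $m=K/(4h)$ gives the bound. Finally, $K\ge d^2h/L$ is equivalent to $dh/K\le\sqrt{hL/K}$. □

### 3.3 The added term is necessary

Let $\sigma(x)=1/(1+e^{-x})$. Consider the logistic regression
$$f(\mathbf x)=\sigma\Big(x_1+\frac1d\sum_{i=1}^dx_i-1\Big),$$
explained at $\mathbf x=\mathbf 1$ against the baseline $\mathbf 0$. Its coalition values and range are
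$$v(S)=\sigma\big(z_1+|S|/d-1\big),\qquad R=\sigma(1)-\sigma(-1).\tag{6}$$

**Theorem 4 (Counterexample).** *The model (6) satisfies $|r|\le R$ for every $d\ge2$. There is an absolute constant $\kappa>0$ such that, if $d\to\infty$ with $K/(dh)\to\infty$ and $K/(d^2h)\to0$, then*
$$\frac K{dh}\,\big(\hat\phi_1-\phi_1^*\big)\longrightarrow-4\kappa\quad\text{in probability.}$$

The proof iterates (4) once and is given in Appendix A.

**Consequence for $(\star)$.** Fix any $C_1,C>0$, and let $d\to\infty$ with
$$K\ge C_1dhL\qquad\text{and}\qquad K=o(d^2h/L).$$
For example, fix $\delta$ and take $K=2\lceil d^{3/2}\rceil$. Theorem 4 applies because $L\to\infty$. With probability tending to one,
$$\frac{|\hat\phi_1-\phi_1^*|}{R\sqrt{hL/K}}\ \ge\ \frac{2\kappa}R\sqrt{\frac{d^2h}{KL}},$$
and the right side tends to infinity. So $(\star)$ fails with probability tending to one, although every hypothesis of [1, Theorem 6] holds. This also shows that the extra condition $K\ge d^2h/L$ in Theorem 3 has the right order.

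**Remark 2 (The gap in the original argument).** Step 3 of [1, Appendix E] bounds the Euclidean norm of $V=\sum_jr_j\mathbf u_j$, taking the operator norm of its covariance as the variance parameter. But $\mathbb E\|V\|_2^2$ is the *trace* of that covariance, which can be $d-1$ times larger. The operator norm controls single coordinates of $V$. Accordingly, the two bounds on $\mathbf g=V/m$ in (5) have different orders.

### 3.4 An estimator that attains the asserted rate

The added term comes from inverting the sampled information matrix. Its expectation is known from (3), so the inversion can be avoided. With $y(S)=\frac12(v(S)-v(\bar S))$, put
$$\tilde{\boldsymbol\phi}=\frac{v([d])-v(\emptyset)}d\,\mathbf 1+\frac1m\sum_{j=1}^Py_j\mathbf u_j.$$
This is the paired unbiased estimator of Covert and Lee [5]. Once the coalitions are drawn, it is a fixed linear map of the model outputs, as the pipeline of [1] requires.

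**Proposition 5 (Unbiased estimator).** *Under the sampling of Section 2.1, let $K\ge4hL$. For every model, with no residual hypothesis, with probability at least $1-\delta$,*
$$\|\tilde{\boldsymbol\phi}-\boldsymbol\phi^*\|_\infty\le6R\sqrt{hL/K}.$$

*Proof.* Complement symmetry and Proposition 1(a) give $\mathbb E[y\mathbf u]=\mathbb E[v\mathbf u]=\lambda P_0\boldsymbol\phi^*$. Thus
$$\tilde{\boldsymbol\phi}-\boldsymbol\phi^*=\frac1m\sum_j\big(y_j\mathbf u_j-\mathbb E[y\mathbf u]\big).$$
Since $|y|\le R/2$, Lemma 2 with $t=L$ and $\mathbf a=P_0\mathbf e_i$ bounds all $d$ coordinates by $3R\sqrt{L/m}$, except with probability at most $2de^{-L}=\delta/2$. □

This is a worst-case guarantee. The experiments in [5, 6] usually favour the regression estimator.

## 4 Related Work

**The kernel law.** The Beta-integral form of the Shapley value is due to Owen [7]. Proposition 1(a) is a form of the least-squares characterisation of Charnes, Golany, Keane and Rousseau [8]. The first identity in (3) appears in [1, Proposition 4] and, differently normalised, in Musco and Witter [9]. The symmetrisation and Gaussian comparison in Proposition 1(b) follow the textbook proof of Khintchine's inequality. We retain one factor $p(1-p)$, which cancels the denominator in (2).

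**Guarantees for the regression estimator.** Musco and Witter [9] analyse a variant that samples by leverage scores. Chen et al. [6] bound the Euclidean error of Kernel SHAP itself. Their sample size has a term proportional to $1/\delta$ and a term of order $d\log d\,\log(d/\delta)$. The closest work to Theorem 3 is by Liu, Lee, Zhang and Tang [10]. They expand ridge-regularised Kernel SHAP to first order and bound the remainder in mean square.

**Guarantees for unbiased estimators.** Jia et al. [11] and Wang and Jia [12] apply Bennett's inequality to Shapley differences under the same sampling law. Proposition 5 is a paired version of that argument, and we claim no novelty for its rate. Li, Yu and Low [13] give Euclidean bounds by vector concentration.

**Misspecified least squares.** Splitting the error as in (4), and bounding the remainder by a product of norms, is standard; see Kuchibhotla, Brown, Buja and Cai [14]. So is the net argument [4]. It is also known that misspecified least squares can have bias of order dimension divided by sample size. Appendix A uses the second-order expansion presented by Chang, Kuchibhotla and Rinaldo [15, Section 3.1], who review the earlier literature.

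What we add is the moment bound that lets a scalar argument work for the kernel law, and an explicit model on which Kernel SHAP attains this bias. We know of no earlier statement of Theorem 3 or Theorem 4.

## 5 Conclusion and Future Work

Under the hypotheses of [1, Theorem 6], paired Kernel SHAP has coordinate error $O(R\sqrt{hL/K}+R\,dh/K)$ with probability $1-\delta$. The second term cannot be dropped. The originally asserted rate is recovered by also taking $K\ge d^2h/L$, or by using the unbiased estimator. Our proofs rely on independent pairs from the kernel law, and the deterministic sampler of [1] needs a separate analysis.

## A Proof of Theorem 4

The set function (6) is increasing, so its Shapley values are nonnegative and sum to $R$. Both $v(S)-v(\emptyset)$ and $\mathbf z^\top\boldsymbol\phi^*$ therefore lie in $[0,R]$. This gives $|\varepsilon|\le R$, and so $|r|\le R<1$.

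The assumptions on $K$ say that $m/d\to\infty$ and $m/d^2\to0$. Put $\mathbf a=P_0\mathbf e_1$ and $X=\mathbf a^\top\mathbf u=z_1-|S|/d$. Since $\hat\phi_1-\phi_1^*=\mathbf a^\top\boldsymbol\theta$, we must show that $(m/d)\,\mathbf a^\top\boldsymbol\theta\to-\kappa$ in probability.

**Step 1: Isolating the quadratic term.** Iterating (4) gives
$$\mathbf a^\top\boldsymbol\theta=\mathbf a^\top\mathbf g+\mathbf a^\top B\mathbf g+\mathbf a^\top B^2\boldsymbol\theta.$$
By (3), $\mathbb E(\mathbf a^\top\mathbf g)^2\le P\lambda/m^2=1/m$. So $(m/d)\,\mathbf a^\top\mathbf g$ has second moment at most $m/d^2\to0$.

For large $d$, the bounds (5) apply with $\delta=e^{-d}$ and $t=4d$. With probability at least $1-e^{-d}$ they give
$$\frac md\,|\mathbf a^\top B^2\boldsymbol\theta|\le\frac md\cdot2\|B\|^2\|\mathbf g\|_2\le2\cdot24^3\sqrt{d/m}\longrightarrow0.$$

The remaining term is
$$\frac md\,\mathbf a^\top B\mathbf g=\frac Q{md},\qquad Q=\sum_{j,k=1}^P\boldsymbol\alpha_j^\top\boldsymbol\gamma_k,\qquad\boldsymbol\alpha=\lambda\mathbf a-X\mathbf u,\qquad\boldsymbol\gamma=r\mathbf u.$$
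Both $\boldsymbol\alpha$ and $\boldsymbol\gamma$ have mean zero, by (3).

**Step 2: Its variance.** From $\|\mathbf u\|_2^2\le d$, $|r|\le1$ and (3),
$$\mathbb E\|\boldsymbol\alpha\|_2^2\le\mathbb E\big[X^2\|\mathbf u\|_2^2\big]\le d\lambda,\qquad\|\boldsymbol\gamma\|_2^2\le d,\qquad\mathbb E[\boldsymbol\gamma\boldsymbol\gamma^\top]\preceq\lambda P_0.$$
The terms of $Q$ with $j=k$ are independent. Their sum has variance at most $P\cdot d\lambda\cdot d=md^2$.

Each term with $j\ne k$ has mean zero and second moment at most $d\lambda^2$. Two such terms are uncorrelated unless they have the same unordered index pair, since otherwise some index occurs only once in their product. Their sum thus has variance at most $2P^2d\lambda^2=2m^2d$. Hence
$$\operatorname{Var}\Big(\frac Q{md}\Big)\le\frac{2(md^2+2m^2d)}{m^2d^2}=\frac2m+\frac4d\longrightarrow0.$$

**Step 3: Its mean.** Only the terms with $j=k$ contribute to $\mathbb EQ$. By (3) and complement symmetry,
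$$\mathbb EQ=-P\,\mathbb E\big[rX\|\mathbf u\|_2^2\big]=-P\,\mathbb E\big[\varepsilon X\|\mathbf u\|_2^2\big].$$
On sets of size $s$ we have $\Pr(|S|=s)\,\|\mathbf u\|_2^2=\lambda$. Therefore
$$\frac{\mathbb EQ}{md}=-\frac1d\sum_{s=1}^{d-1}\mathbb E\big[\varepsilon X\,\big|\,|S|=s\big].\tag{7}$$

Put $q(p)=p(1-p)$, $\Delta(p)=\sigma(p)-\sigma(p-1)$ and $c_d=\phi_1^*-\phi_2^*$. Features $2,\dots,d$ are interchangeable, so $\mathbf z^\top\boldsymbol\phi^*=c_dz_1+|S|\phi_2^*$. Given $|S|=s$, the residual $\varepsilon$ is thus an affine function of $z_1$ with slope $\Delta(s/d)-c_d$, and $z_1$ is Bernoulli$(s/d)$. It follows that
$$\mathbb E\big[\varepsilon X\,\big|\,|S|=s\big]=q(s/d)\,\big(\Delta(s/d)-c_d\big).$$

Since $\Pr(|S|=s)=\lambda/(d\,q(s/d))$, the identity $\mathbb E[\varepsilon X]=0$ from (3) reads $\sum_{s=1}^{d-1}(\Delta(s/d)-c_d)=0$. So $c_d\to\int_0^1\Delta$, and the Riemann sum (7) converges to $-\kappa$, where
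$$\kappa=\int_0^1q\Delta-\int_0^1q\int_0^1\Delta=\frac12\int_0^1\!\!\int_0^1\big(q(p)-q(p')\big)\big(\Delta(p)-\Delta(p')\big)\,dp\,dp'.$$
The two functions
$$q(p)=\tfrac14-\big(p-\tfrac12\big)^2,\qquad\Delta(p)=\frac{\sinh\frac12}{\cosh(p-\frac12)+\cosh\frac12}$$
are both strictly decreasing in $|p-\frac12|$. The integrand is therefore positive almost everywhere, and $\kappa>0$.

By Step 2 and Chebyshev's inequality, $Q/(md)\to-\kappa$ in probability. Step 1 then gives $(m/d)\,\mathbf a^\top\boldsymbol\theta\to-\kappa$ in probability. Since $K/(dh)=4m/d$, the theorem follows. □
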